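\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}
\title{Massive and massless QCD Dirac spectra at $\beta=4$: Where the link ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akemann and Kanzieper reduced the massive correlators of the chiral symplectic
ensemble ($\beta=4$) to massless ones for fourfold degenerate masses, and Nagao
and Nishigaki solved the twofold degenerate case. We prove two lower bounds for
masses of odd multiplicity. First, for any finite list of mass contents and all
sufficiently large matrix sizes, we find every polynomial identity among the
partition functions that holds for all polynomial potentials. It follows that
one mass of odd multiplicity already excludes any potential--independent formula
in terms of finitely many massless or pairwise degenerate partition functions
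and correlator values. Second, in the microscopic limit with $k\ge2$ independent
masses of odd multiplicity, neither the partition function nor any spectral
correlator is an algebraic function of finitely many functions that each omit
one of these masses. For $k\ge3$ this rules out determinant and Pfaffian
formulas with a two--mass kernel of any finite size.
\end{abstract}

\maketitle

The smallest eigenvalues of the QCD Dirac operator carry the signal of chiral
symmetry breaking. In the finite--volume regime of Leutwyler and Smilga
\cite{LS} they are modeled by chiral random matrices with Dyson index
$\beta=1,2$, or $4$ \cite{SV}, and each dynamical quark inserts a characteristic
polynomial into the measure. Akemann and Kanzieper \cite{AK} observed that
$\beta$ quarks of equal mass act as one more eigenvalue placed at a negative
energy. Their link between massive and massless spectra has two strengths. It
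holds at finite matrix size for every potential, so it can transfer
universality. At $\beta=4$ it also builds the microscopic answer for any number
of flavors from a kernel with only two arguments.

How much of the mass degeneracy is needed? For $\beta=2$ \cite{DN} and $\beta=1$
\cite{NN}, kernel formulas are known for arbitrary masses. For $\beta=4$, which
describes adjoint Majorana fermions, Nagao and Nishigaki \cite{NN} lowered the
degeneracy from four to two. Borodin and Strahov \cite{BS} proved the
corresponding Pfaffian formula for general weights, and later applications keep
the pairing \cite{FKN}. With an odd number of flavors, a Pfaffian is known for
the microscopic partition function when all masses coincide \cite{SmV}. General
masses can be handled by hypergeometric functions of a matrix argument \cite{KF}
or by Widom's method \cite{W}, but both use objects that depend on all masses at
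once. We know of no earlier proof that this is unavoidable.

In this Letter we give such a proof. Call a mass \emph{unpaired} if its
multiplicity is odd. Theorem 1 classifies the potential--independent polynomial
identities at large finite size, and shows that a single unpaired mass breaks
the link. Theorem 2 concerns the microscopic limit itself. It shows that, with
at least two unpaired masses, any algebraic formula needs a building block that
depends on all of them. The two proofs are independent, but both uncover the
same obstruction, which is the \emph{square root} of the fermion determinant.

We first fix notation. Let $\nu\ge0$ be an integer and
$w(\lambda)=\lambda^{2\nu+1}e^{-4V(\lambda)}$, where the potential $V$ is a
nonconstant real polynomial with positive leading coefficient. For a polynomial
$f$, put
\begin{equation}
Z_n[f]=\frac1{n!}\int_{(0,\infty)^n}\Delta_n(\lambda)^4
\prod_{i=1}^n f(\lambda_i)w(\lambda_i)\,d\lambda_i ,
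\label{Z}
\end{equation}
with $\Delta_n$ the Vandermonde determinant. Masses $m_a$ of multiplicities
$\gamma_a$ correspond to $f=\prod_a(\lambda+m_a^2)^{\gamma_a}$. We drop the
zero--mode factor $\prod_a m_a^{\nu\gamma_a}$. The $p$--point correlator is
\begin{align}
R_{n,p}[f](\lambda_1,\dots,\lambda_p)
&=\Delta_p(\lambda)^4\prod_{i=1}^p f(\lambda_i)w(\lambda_i)\nonumber\\
&\quad\times\frac{Z_{n-p}[f\prod_{i}(\lambda-\lambda_i)^4]}{Z_n[f]} .
\label{R}
\end{align}
At negative $\lambda_i$, Eq.~(\ref{R}) serves as a definition, and it then
contains the link of Ref.~\cite{AK}.

Write $\langle a\rangle=\int_0^\infty aw\,d\lambda$. De Bruijn's formula
\cite{dB} reads
\begin{equation}
Z_n[f]=\Pf\big[\langle f\,(ab'-a'b)\rangle\big]_{a,b=1,\lambda,\dots,\lambda^{2n-1}} .
\label{dB}
\end{equation}
Thus $Z_n[f]$ is a polynomial in the moments $\langle\lambda^i\rangle$ with
$i\le4n-4+\deg f$. A square can be moved into the basis, since
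\begin{equation}
g^2(ab'-a'b)=(ga)(gb)'-(ga)'(gb).
\label{square}
\end{equation}

Among potentials of sufficiently high degree, \emph{finitely many moments and
finitely many values $V(\xi)$, $\xi\in\mathbb R$, can be varied independently}.
Indeed, a linear relation between their differentials has the form
$\langle P\,\delta V\rangle=\sum_\xi c_\xi\,\delta V(\xi)$ with a real
polynomial $P$. Taking $\delta V=P\prod_\xi(\lambda-\xi)^2$ gives $P=0$, and
then all $c_\xi=0$. In particular the moments fill an open set. A polynomial
identity among partition functions that holds for all potentials therefore holds
when $\langle\cdot\rangle$ in Eq.~(\ref{dB}) is \emph{any} complex linear
functional. We use this freedom to construct examples.

Our tool is Jacobi's identity for complementary Pfaffians. Let $\Omega$ be a
nondegenerate antisymmetric form on a space with basis $e_0,\dots,e_{M-1}$. Let
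$\Omega^*$ be the inverse form on the dual space, with dual basis $e^i$. Then
\begin{align}
\Pf[\Omega(e_i,e_l)]_{i,l<2n}&=\pm\Pf[\Omega(e_i,e_l)]_{i,l<M}\nonumber\\
&\quad\times\Pf[\Omega^*(e^i,e^l)]_{2n\le i,l<M}.
\label{Jacobi}
\end{align}
Choose $y$ with $f(y)>0$, put $x=\lambda-y$, and let $[x^i]$ denote a Taylor
coefficient. For a polynomial $\varphi(x)$ with $\varphi(0)=1$, take
\begin{equation}
\langle a\rangle=[x^{M-2}]\,a\varphi^{-2}.
\label{res}
\end{equation}
By Eqs.~(\ref{dB}) and (\ref{square}), $Z_n[f]$ is the left side of
Eq.~(\ref{Jacobi}) on the space $\CC[[x]]/(x^M)$, with
\[
e_i=x^i\sqrt f/\varphi,\qquad \Omega(x^i,x^l)=(l-i)\,\delta_{i+l,M-1}.
\]
Identify this space with its dual through the pairing $[x^{M-1}]ab$. Then
$e^i=x^{M-1-i}\varphi/\sqrt f$. For even $M$ the form $\Omega$ is nondegenerate,
and
\begin{equation}
\Omega^*(x^i,x^l)=\frac{\delta_{i+l,M-1}}{M-1-2i}.
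\label{inverse}
\end{equation}
The change of basis from $x^i$ to $e_i$ is triangular, with determinant
$f(y)^{M/2}$. For even $M>2n$ we obtain the dual representation
\begin{equation}
Z_n[f]=c\,f(y)^{M/2}\,
\Pf\Big[\Omega^*\Big(\frac{\varphi x^i}{\sqrt f},\frac{\varphi x^l}{\sqrt f}\Big)\Big]_{0\le i,l<M-2n},
\label{dual}
\end{equation}
where $c\ne0$ depends only on $M$ and $n$. This duality is closely related to
the residue formulas for rectangular Jack polynomials \cite{Jack} and to the
particle--hole duality between $\beta=4$ and $\beta=1$ \cite{BS}. What matters
here is that $f$ enters through $\sqrt f$, while $\varphi$ is free.

The simplest example has $M=2n+1$. Now $\Omega$ has the kernel $\CC x^n$, so its
$n$th exterior power is a nonzero multiple of
$\det(\,\cdot\,,\dots,\cdot\,,x^n)$. Evaluating on $e_0,\dots,e_{2n-1}$ gives
\begin{equation}
Z_n[f]=c\,f(y)^{n+1/2}\,[x^n]\frac{\varphi}{\sqrt f},\qquad c\neq0 .
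\label{linear}
\end{equation}
As a check, for $n=1$ both sides equal $f'(y)-2f(y)\varphi'(0)$, with $c=-2$.

Take $N$ distinct positive masses and the $2^N$ polynomials
$f_J=\prod_{a\in J}(\lambda+m_a^2)$, $J\subset\{1,\dots,N\}$. The functions
$f_J^{-1/2}$ have different monodromies, so they are linearly independent.
Choose $y>0$ where their Wronskian is nonzero. Equation (\ref{linear}) is linear
in $\varphi$, and rescaling the functional relaxes $\varphi(0)=1$ to
$\varphi(0)\ne0$. Hence \emph{the $2^N$ partition functions $Z_n[f_J]$ obey no
potential--independent polynomial identity when $n\ge2^N-1$}. This threshold is
asymptotically optimal up to a factor of four, because only $4n+N-3$ moments
enter.

(i) We now determine all identities at finite size. Let $S$ be a finite set of
pairs $\sigma=(j,f)$. Here $j$ is an integer, and $f$ is a monic polynomial with
real zeros, nonnegative on $(0,\infty)$. Put $Z_\sigma=Z_{n+j}[f]$. Write
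$f=f_0q^2$ with $f_0,q$ monic and $f_0$ squarefree. We divide $S$ into
\emph{classes} according to $f_0$, that is, according to the unpaired masses.

Fix a positive even integer $s$ such that $s>2j+\deg q$ for all $\sigma\in S$.
Attach to $\sigma$ the index set
\begin{align*}
I_\sigma={}&\{(\xi,i):1\le i\le\operatorname{ord}_\xi q\}\\
&\cup\{0,1,\dots,s-2j-\deg q-1\},
\end{align*}
which has $s-2j$ elements. For a class $C$ let $I_C=\bigcup_{\sigma\in C}I_\sigma$,
ordered in any way, and put $\ell=\sum_C|I_C|$. Let $\mathcal P_C$ be the Zariski
closure of the set of vectors of principal Pfaffians
$(\Pf A_{I_\sigma})_{\sigma\in C}$, where $A$ runs over all complex antisymmetric
matrices indexed by $I_C$.

\emph{Theorem 1.---Let $n\ge4\ell^2$. There are nonzero constants $c_\sigma$,
independent of $V$, such that the Zariski closure of the set of vectors
$(Z_\sigma/c_\sigma)_{\sigma\in S}$, taken over all polynomial potentials, is
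$\prod_C\mathcal P_C$.}

Thus the only identities are those obeyed by the Pfaffians of an arbitrary
antisymmetric matrix, with a separate matrix for each class.

\emph{Proof.} Put $M=2n+s$. The inclusion in $\prod_C\mathcal P_C$ is the known
Pfaffian structure \cite{NN,BS}, which we rederive. For a class $C$, consider
$\Omega_C(a,b)=\langle f_0(ab'-a'b)\rangle$ on polynomials of degree less than
$M$. Its Pfaffian is $Z_{M/2}[f_0]>0$. By Eq.~(\ref{square}), $Z_\sigma$ is the
Pfaffian of $\Omega_C$ on the vectors $q\lambda^i$, $i<2n+2j$. The annihilator of
these vectors has a basis indexed by $I_\sigma$: the index $(\xi,i)$ stands for
$a\mapsto a^{(i-1)}(\xi)$, and the index $l$ for the coefficient of
$\lambda^{M-1-l}$. Equation (\ref{Jacobi}) gives
\begin{equation}
Z_\sigma=c_\sigma\,Z_{M/2}[f_0]\,\Pf A_{I_\sigma},
\label{upper}
\end{equation}
where $A$ is the matrix of $\Omega_C^*$ on these functionals, and $c_\sigma\ne0$
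comes from a change of basis. Every $I_\sigma$ contains the index $0$, so the
factor $Z_{M/2}[f_0]$ can be absorbed into that row and column of $A$.

For the converse, attach to each index of $I_C$ a function:
$f_0^{-1/2}(\lambda-\xi)^{-i}$ to $(\xi,i)$, and $f_0^{-1/2}\lambda^l$ to $l$.
Different classes have different monodromies, so all $\ell$ functions are
linearly independent. Let $W$ be their span. Choose $y>0$, away from the zeros of
all $f$, where their Wronskian is nonzero. The Taylor coefficients
$a_0,\dots,a_{\ell-1}$ of $a\in W$ at $x=0$ are then coordinates on $W$.

Use the functional (\ref{res}). By partial fractions, the functions
$x^i/\sqrt f$ with $i<s-2j$ span the same space as the functions indexed by
$I_\sigma$. Equation (\ref{dual}) becomes
\begin{equation}
Z_\sigma=c_\sigma'\Pf A_{I_\sigma},\qquad A(a,b)=\Omega^*(\varphi a,\varphi b),
\label{lower}
\end{equation}
where $c'_\sigma\ne0$ does not depend on $\varphi$. We claim that \emph{every}
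antisymmetric form $A$ on $W$ arises from some $\varphi$.

Put $d=2\ell$, and take $\varphi=\varphi_0+\psi$ with
\[
\varphi_0=\sum_{r=0}^{d-1}\kappa^rx^{rd},\qquad
\psi=\sum_{t=0}^{d^2-1}\psi_t\,x^{M-1-t}.
\]
Since $M\ge2d^2$, we have $\varphi(0)=1$ and $\Omega^*(\psi a,\psi b)=0$. So $A$
is an affine function of the $\psi_t$. By Eq.~(\ref{inverse}), the coefficient of
$\psi_t$ is the form
\[
\sum_{r'd\le t}\kappa^{r'}\sum_{i+i'=t-r'd}
\frac{a_ib_{i'}-b_ia_{i'}}{M-1-2r'd-2i}.
\]
Write $t=rd+l$ with $0\le r,l<d$. Divide by $\kappa^r$ and let
$\kappa\to\infty$. The limit is
\begin{equation}
\sum_{i=0}^{l}\frac{a_ib_{l-i}-b_ia_{l-i}}{(M-1-2rd)-2i}.
\label{cauchy}
\end{equation}
For fixed $l$, the reciprocal denominators form a $d\times(l+1)$ Cauchy matrix,
which has rank $l+1$. The span of the forms (\ref{cauchy}) therefore contains
each $a_ib_{i'}-b_ia_{i'}$ with $i+i'<d$. Those with $i<i'<\ell$ are a basis of
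the antisymmetric forms on $W$. Spanning is an open condition, so the
coefficients of the $\psi_t$ span this space for large finite $\kappa$. This
proves the claim.

In particular, the blocks of $A$ belonging to different classes can be chosen
independently. By Eq.~(\ref{lower}), the closure in the theorem has dimension at
least $\sum_C\dim\mathcal P_C$. It lies in the irreducible variety
$\prod_C\mathcal P_C$, so the two coincide. $\square$

The contrast between odd and even multiplicities is exponential. The $2^N$
pairwise degenerate functions $Z_n[f_J^2]$ form one class, and we may take
$|I_C|\le2N+2$. At most $(N+1)(2N+1)$ of them are algebraically independent,
against all $2^N$ of the $Z_n[f_J]$.

\emph{Corollary.---Let $f=\prod_a(\lambda+m_a^2)^{\gamma_a}$ contain an unpaired
positive mass, and fix $p\ge1$ distinct positive points $\lambda_i$. Fix also a
finite list of partition functions and correlator values of massless or pairwise
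degenerate ensembles. They may have sizes $n+j$ with fixed shifts $j$, any
topological charges, and positive or negative energies as arguments. For every
sufficiently large $n$ there are two polynomial potentials that agree on the
whole list, but give different values of $Z_n[f]$ and different values of
$R_{n,p}[f](\lambda_1,\dots,\lambda_p)$.}

\emph{Proof.} Raising $\nu$ by one multiplies the weight by $\lambda^2$ and
preserves classes, so we may refer everything to the smallest charge that occurs.
By Eq.~(\ref{R}), the list is determined by finitely many values $V(\xi)$ and
finitely many $Z_\sigma$ of the class $f_0=1$. The two functions $Z_n[f]$ and
$Z_{n-p}[f\prod_i(\lambda-\lambda_i)^4]$ form another class $C$. One of its index
sets properly contains the other, so $\mathcal P_C=\CC^2$. By Theorem 1, at
generic moments the differentials of these two functions are independent modulo
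those of the first class. By the constant rank theorem they can be varied freely
while the first class stays fixed. The values $V(\xi)$ and $V(\lambda_i)$ can be
held fixed too, because they are independent of the moments. $\square$

No regularity of the excluded formula is assumed. The list has to be finite,
since the full massless joint density determines $w$ up to a constant.

(ii) A formula could still emerge in the microscopic limit, where the potential
is no longer at our disposal. For linear $V$, the integral (\ref{Z}) with $N_f$
flavors is proportional to a ${}_1F_1$ function of a real symmetric matrix
argument. After normalization and the scaling $m_a^2\propto\mu_a^2/n$, it
converges locally uniformly \cite{KF} to
\begin{align}
F(\mu)&={}_0F_1\Big(\nu+\frac{N_f+1}2;\ \tfrac14\operatorname{diag}\mu_a^2\Big)\nonumber\\
&=\int_{{\rm O}(2\nu+N_f+1)}\exp\Big(\sum_{a=1}^{N_f}\mu_aO_{aa}\Big)\,dO .
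\label{F}
\end{align}
The second line is James's formula \cite{Mu}, with normalized Haar measure and
masses repeated according to multiplicity. The finite--volume partition function
is a constant times $F\prod_a\mu_a^\nu$. For one flavor this is the familiar
$I_\nu(\mu)$. By Eq.~(\ref{R}), the correlators of the rescaled Dirac eigenvalues
$\zeta_i$ are
\begin{align}
\rho_S(\zeta;\mu)&={\rm const}\cdot\Delta_p(\zeta^2)^4\prod_{i=1}^p
\Big[\zeta_i^{4\nu+3}\prod_{a=1}^{N_f}(\zeta_i^2+\mu_a^2)\Big]\nonumber\\
&\quad\times\frac{F(\mu,i\zeta_1{\bf1}_4,\dots,i\zeta_p{\bf1}_4)}{F(\mu)},
\label{rho}
\end{align}
where the numerator has $N_f+4p$ flavors.

Fix the multiplicities, and regard the distinct masses as independent variables.
Let $\mu_1,\dots,\mu_k$ be the unpaired ones, with multiplicities
$\gamma_1,\dots,\gamma_k$. Let $U$ be an open box of positive masses and, for a
correlator, of distinct positive levels $\zeta_i$. Call a function on $U$
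\emph{reducible} if, at every point of $U$, its value is a root of the nonzero
polynomial $P(\,\cdot\,,G_1,\dots,G_r)$. Here $P$ is a fixed polynomial, and
$G_1,\dots,G_r$ are complex functions on $U$, each independent of at least one of
$\mu_1,\dots,\mu_k$. The $G_i$ are otherwise arbitrary, and need not even be
continuous.

\emph{Theorem 2.---Let $\nu\ge0$ be an integer and $k\ge2$. Then neither $F$ nor
any correlator $\rho_S$ with $p\ge1$ is reducible on any box $U$.}

\emph{Proof.} We turn a supposed formula into a polynomial identity on a grid,
pass to a limit of large complex masses, and show that the limit obeys no
identity. The prefactor in Eq.~(\ref{rho}) is a product of nonvanishing functions
of at most one mass. So it suffices to treat $Y=F$ and the ratio $Y$ in the second
line of Eq.~(\ref{rho}). Suppose that $Y$ is reducible.

\emph{The grid.} We count parameters, in the spirit of the classical arguments
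against superpositions \cite{O}. Choose $L>r$ values for each of
$\mu_1,\dots,\mu_k$, and one value for every other variable. This gives $L^k$
points $J$ and values $Y_J$. On this grid the functions $G_i$ are described by
$rL^{k-1}$ numbers, and these numbers leave finitely many possibilities for the
vector $(Y_J)$. Hence $(Y_J)$ lies in a constructible set of dimension at most
$rL^{k-1}<L^k$, which does not depend on the chosen values. There is thus a nonzero
polynomial $H$ with constant coefficients such that
\begin{equation}
H\big((Y_J)_J\big)=0
\label{H}
\end{equation}
for all grids in $U$. Since $F$ is entire, Eq.~(\ref{H}) holds for all complex
masses and levels at which the $Y_J$ are defined.

\emph{The limit.} Put $h=\gamma_1+\dots+\gamma_k\ge2$ and $b=4p+2$, with $p=0$
when $Y=F$. Set the masses of even multiplicity to zero, and take
\[
\mu_a=z-\tfrac12\theta_a,\qquad i\zeta_1=\dots=i\zeta_p=bz,
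\]
where the $\theta_a$ are real and fixed, and
\[
z=iT+\tfrac14(h-1)\ln T,\qquad T\in\pi\mathbb Z,\quad T\to+\infty .
\]
Let $E=0$ for $F(\mu)$, and $E=4p$ for the numerator of Eq.~(\ref{rho}). The
integral (\ref{F}) involves only $h+E$ columns of $O$, so it runs over a Stiefel
manifold. Its integrand is
\[
\exp\Big(z\Phi-\tfrac12\sum_{a\le h}\theta_aO_{aa}\Big),\qquad
\Phi=\sum_{a\le h+E}x_aO_{aa}.
\]
Here the $\theta_a$ are repeated according to multiplicity, $x_a=1$ for $a\le h$,
and $x_a=b$ for $a>h$.

The critical frames of $\Phi$ have zero lower block, and their upper square block
is a symmetric orthogonal matrix commuting with $\operatorname{diag}x_a$. They
form products of real Grassmannians ${\rm Gr}(l,h)\times{\rm Gr}(l',E)$, where $l$
and $l'$ count the eigenvalues $-1$. Near the critical frame
$\operatorname{diag}\epsilon_a$, $\epsilon_a=\pm1$, the quadratic part of $\Phi$
in exponential coordinates is
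\begin{equation}
-\tfrac12\sum_{a<a'}(\epsilon_ax_a+\epsilon_{a'}x_{a'})X_{aa'}^2
-\tfrac12\sum_a\epsilon_ax_a|\eta_a|^2 .
\label{hess}
\end{equation}
The $X_{aa'}$ rotate the frame within its span. The
$\eta_a\in\mathbb R^{2\nu+1+N_f-h}$ move it out of that span. The null directions
of Eq.~(\ref{hess}) are exactly those tangent to the critical manifold.

Apply the stationary phase expansion in the normal directions \cite{Ho}, with
phase $T\Phi$ and everything else as amplitude. After sufficiently many terms, the
remainder is at most a constant times $T^{-K}$ times finitely many derivatives of
the amplitude, with $K$ as large as we wish. These derivatives are bounded by a
power of $T$ independent of $K$, times powers of $\ln T$. So the remainder is
negligible. On each critical manifold, every further term gains a factor $1/T$, up
to powers of $\ln T$. Relative to the isolated point $l=l'=0$, the manifold
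$(l,l')$ therefore contributes $O(T^{e/2})$, where
\begin{align*}
e&=l(h-l)+l'(E-l')-(h-1)(l+bl')\\
&=-l(l-1)-l'\,[\,b(h-1)-E+l'\,].
\end{align*}
Since $b>E$, only $(0,0)$ and $(1,0)$ survive. The latter consists of the
reflections $1-2vv^{T}$, $v\in S^{h-1}$, in the first block. After division by a
factor independent of $\theta$, the integral tends to
\begin{equation}
e^{-\frac12\sum_{a\le h}\theta_a}\,[\,1+c_EB(\theta)\,],
\label{limit}
\end{equation}
where
\begin{equation}
B(\theta)=\int_{S^{h-1}}\exp\Big(\sum_{a\le h}\theta_av_a^2\Big)dv
\label{B}
\end{equation}
is Bingham's normalizing integral \cite{Bi}. The constant $c_0$ is nonzero.
Flipping one $\epsilon_a$ with $a\le h$ changes $E$ of the coefficients in
Eq.~(\ref{hess}) from $b+1$ to $b-1$, and its other effects do not depend on $E$.
Hence
\[
c_E=c_0\Big(\frac{b+1}{b-1}\Big)^{E/2},
\]
so that $c_{4p}\ne c_0$ for $p\ge1$.

Up to a normalization common to all grid points, $Y_J$ thus tends to a limit
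$\widehat Y_J$. For $Y=F$ it is Eq.~(\ref{limit}) with $E=0$, and for the ratio it
is $(1+c_{4p}B)/(1+c_0B)$. Absorb the normalization into $H$, divide by the
coefficient of largest modulus, and pass to a subsequence. We obtain a nonzero
polynomial that annihilates $(\widehat Y_J)$ identically in the $kL$ grid values of
$\theta$.

\emph{Independence.} Let these grid values be $t\alpha$, where the $kL$ real
numbers $\alpha$ are linearly independent over $\mathbb Q$. Write $B_J(t)$ for
Eq.~(\ref{B}) at the grid point $J=(\alpha_1,\dots,\alpha_k)$. We show that the
$\widehat Y_J$ are algebraically independent functions of $t$. The method is
differential Galois theory \cite{PS}, used as by Kolchin and Katz \cite{KK}.

A Gaussian integral in polar coordinates shows that the Laplace transform of
$t^{h/2-1}B_J(t)$ is a nonzero multiple of
\[
\chi(u)=\prod_{a=1}^k(u-\alpha_a)^{-\gamma_a/2}.
\]
Cut the plane along the rays $\alpha_a+e^{3\pi i/4}\mathbb R_+$. Let
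$U_a(t)=\int e^{ut}\chi(u)\,du$ be the loop integral around the $a$th cut. Laplace
inversion shows that $t^{h/2-1}B_J$ is a nonzero element of
$\mathcal V_J=\operatorname{span}(U_1,\dots,U_k)$. By Watson's lemma,
\begin{equation}
U_a(t)\sim C_a\,e^{\alpha_at}\,t^{\gamma_a/2-1}\,(1+\cdots),\qquad C_a\neq0,
\label{formal}
\end{equation}
where the dots denote a series in $1/t$. In particular $\dim\mathcal V_J=k$.

Put $\Pi(u)=\prod_a(u-\alpha_a)$. The $\CC[u,d/du]$--module $\CC[u,1/\Pi]\chi$ is
simple. Indeed, take any nonzero element. At a point other than the $\alpha_a$, one
of its derivatives is nonzero. At $\alpha_a$, each differentiation lowers its order
by exactly one, \emph{because $\gamma_a$ is odd}. Its derivatives thus generate the
module locally at every point of $\CC$, and hence globally.

So the annihilator of $\chi$ is a maximal left ideal. The loop integrals turn $u$
into $d/dt$ and $d/du$ into $-t$. They carry this ideal to a maximal left ideal
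that kills $\mathcal V_J$, and it stays maximal when coefficients in $\CC(t)$ are
allowed. The first--order equation for $\chi$, multiplied by $\Pi$, becomes an
equation of order $k$ in this ideal, singular only at $t=0$ and $\infty$. Since
$\dim\mathcal V_J=k$, this equation generates the ideal and is irreducible over
$\CC(t)$. Its Galois group $\mathcal G_J$ therefore acts irreducibly on
$\mathcal V_J$.

We use two standard facts \cite{PS}. The Galois group contains the formal Galois
group at infinity, and in particular the exponential torus, which multiplies
rationally independent exponentials $e^{\alpha t}$ by arbitrary nonzero constants.
Also, its group of components is the Galois group of the algebraic part of the
solution field. By Eq.~(\ref{formal}), the formal group here is the full diagonal
torus. The algebraic part is unramified outside $0$ and $\infty$, so it is
generated by a root of $t$, and the formal group at infinity maps onto its Galois
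group. As a torus is connected, so is $\mathcal G_J$.

The Lie algebra of $\mathcal G_J$ is consequently irreducible and contains all
diagonal matrices. It is spanned by matrix units whose index pairs form a
transitive relation, and irreducibility forces all pairs to occur. Hence it equals
$\mathfrak{gl}(\mathcal V_J)$.

Now take the Picard--Vessiot field over $\CC(t)$ generated by all the
$\mathcal V_J$, by $t^{1/2}$, and by all $e^{\alpha t/2}$. The Lie algebra
$\mathfrak g$ of its Galois group acts on it by derivations, and maps onto each
$\mathfrak{gl}(\mathcal V_J)$. Fix a Levi subalgebra of $\mathfrak g$. Since
$k\ge2$, exactly one of its simple ideals, say $\mathfrak s_J$, acts nontrivially
on $\mathcal V_J$, and it acts as $\mathfrak{sl}(\mathcal V_J)$.

These ideals are distinct. If $\mathfrak s_J=\mathfrak s_{J'}$, the maps from
$\mathfrak g$ to $\mathfrak{pgl}(\mathcal V_J)$ and to
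$\mathfrak{pgl}(\mathcal V_{J'})$ have the same kernel. But for $J\ne J'$ some
$\alpha$ belongs to $J$ and not to $J'$. The corresponding generator of the
exponential torus is zero on $\mathcal V_{J'}$, and has eigenvalues $(1,0,\dots,0)$
on $\mathcal V_J$. So the kernels differ.

Choose $D_J\in\mathfrak s_J$ that does not kill $t^{h/2-1}B_J$. It kills every
other $\mathcal V_{J'}$. It also kills $t^{1/2}$ and the exponentials, because
they span one--dimensional representations. Each $\widehat Y_J$ is a nonconstant
fractional linear function of $B_J$, with coefficients killed by all these
derivations. Hence the matrix $[D_J\widehat Y_{J'}]$ is diagonal and invertible,
and the $\widehat Y_J$ are algebraically independent. This contradicts the identity
obtained above. $\square$

As a check, for two nondegenerate masses $B$ is proportional to
$e^{(\theta_1+\theta_2)/2}I_0((\theta_1-\theta_2)/2)$. The last step then reduces
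to the classical algebraic independence of Bessel functions with different scales
\cite{KK}.

For $k\ge3$, any function of two masses and of the levels omits an unpaired mass.
Theorem 2 therefore excludes all determinants, quaternion determinants, and
Pfaffians of finite size with such entries, together with their sums, products,
ratios, and roots. With $N_f\ge2$ nondegenerate flavors, even entries depending on
$N_f-1$ masses are not enough. In the other direction, Eq.~(\ref{upper}) shows that
at finite $n$ entries involving the $k$ unpaired masses and at most two others
always suffice. Theorem 2 does not decide whether a microscopic two--mass kernel
exists for one or two unpaired masses accompanied by pairs. In those cases we have
excluded a potential--independent link, by the Corollary.

To summarize, twofold degeneracy is the exact limit of finite,
potential--independent links between massive and massless Dirac spectra at
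$\beta=4$. At large finite size, the known Pfaffian structure accounts for every
such polynomial identity among partition functions, and ensembles with different
unpaired masses are unrelated. In the microscopic limit, three unpaired masses
already put the partition function and all spectral correlators beyond any
algebraic formula built from a two--mass kernel.

\end{document}
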